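# Computing Stationary Densities without Detailed Balance: The Worst-Case Efficiency of Look-Ahead Techniques

Claude

*Autonomous unpublished manuscript*

**Abstract**

The look-ahead estimator of a stationary distribution averages one-step transition probabilities along a simulated path instead of counting visits. Braun, Li and Stachurski (2009) state that this never raises the asymptotic variance. The statement is false, and this paper measures by how much for irreducible aperiodic chains with $N$ states. For a single probability, the worst-case variance ratio is exactly $(N-1)^2$. For the whole density, the worst-case ratio of asymptotic $L_p$ errors is bounded independently of $N$ when $0<p\le 2$, and is asymptotic to $N^{1/2-1/p}$ when $2<p<\infty$. For the density of a function of the state, the worst-case ratio is infinite precisely when at least two values each have more than one preimage.

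*Keywords:* Stationary distributions, conditional Monte Carlo, hitting times

*JEL Classification Codes:* C15, C63

## 1 Introduction

This paper asks how much efficiency can be lost when visit counts are replaced by transition probabilities in computing a stationary distribution.

Braun, Li and Stachurski (2009), henceforth BLS, answer that none can. Their Theorem 4.1 asserts that look-ahead never increases asymptotic variance for a $V$-uniformly ergodic chain. They deduce that their discrete density estimator beats Monte Carlo at every state of every model. The theorem fails in their own growth model, and the deduction fails with three states. (These remarks concern the 2009 working paper, and do not affect its consistency results or numerical findings.) What can be guaranteed instead, on a finite state space, depends on the object being computed.

The first object is one stationary probability. With $N$ states, look-ahead multiplies its asymptotic variance by at most $(N-1)^2$, and this constant is best possible for every $N\ge2$. No loss occurs at a state with holding probability at least $\sqrt2-1$. This threshold is also best possible.

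The second object is the whole density. Here the exponent $2$ is critical. For $1\le p\le2$, look-ahead multiplies the asymptotic $L_p$ error by at most $2+\sqrt2$, however large the state space. For $p<1$ the worst factor has order $2^{1/p}$. For $p>2$ it is asymptotic to $N^{1/2-1/p}$. The bounds for $p<2$ rest on a structural fact: the variance at one state can be passed on to at most one other state, apart from an amount controlled by the variance already present elsewhere.

The third object is the density of a function of the state, which motivates the generalized estimator of BLS. Unless the function merges only one group of states, there is no guarantee in any $L_p$. Four states suffice to show this.

Look-ahead density estimators were developed by Henderson and Glynn (2001) and Stachurski and Martin (2008). McKeague and Wefelmeyer (2000) proved variance reduction under detailed balance, and Glasserman (1993) proved related results under monotonicity. That conditioning can increase the variance of a dependent average is well known (Liu, Wong and Kong, 1994; Geyer, 1995). The contribution here is to determine the size of the increase.

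The closest result is Theorem 2.6 of Azaïs, Henry and Péchoux (2026). Without detailed balance, they show that one-step look-ahead does not increase the *sum* of the asymptotic variances over all states. This is the case $p=2$. It gives no relative bound at an individual state, and no dimension-free bound for other $p$. The results below supply the first, and determine exactly when the second exists. I know of no earlier worst-case constants for these problems.

Two older ideas are used. Summed over an excursion, the look-ahead terms form the total hazard studied by Ross (1990) and Lieberman and Ross (1991). The proof of Theorem 2.1 adapts the argument by which Aldous and Shepp (1987) identified the least variable phase-type distribution.

Section 2 treats single probabilities, Section 3 densities, and Section 4 functions of the state. Section 5 concludes. Proofs are in Section 6.

## 2 Computing Stationary Probabilities

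Let $\mathbb X$ have $N\ge2$ elements, and let $\mathscr P_N$ be the set of irreducible aperiodic stochastic matrices on $\mathbb X$. Let $(X_t)$ be a chain with matrix $P\in\mathscr P_N$ and stationary distribution $\psi$. The Monte Carlo and look-ahead estimators of $\psi(y)$ are

$$\hat\psi_n(y):=\frac1n\sum_{t=1}^n\mathbb 1\{X_t=y\},\qquad f_n(y):=\frac1n\sum_{t=1}^nP(X_t,y).$$

For $h\colon\mathbb X\to\mathbb R$, write $\psi h:=\sum_x\psi(x)h(x)$. The sum $n^{-1/2}\sum_{t\le n}(h(X_t)-\psi h)$ converges in law to a centered normal, whose variance is denoted $v(h)$. Two standard formulas hold for every irreducible finite chain, periodic or not (Meyn and Tweedie, 1993, Chapter 17). First, if $g-Pg=h-\psi h$, then

$$v(h)=\sum_x\psi(x)\operatorname{Var}_x[g(X_1)].\tag{1}$$

Second, if $T$ is the first return time to any fixed state $y$, then $\mathbb E_yT=1/\psi(y)$ and

$$v(h)=\frac1{\mathbb E_yT}\operatorname{Var}_y\Big[\sum_{t=0}^{T-1}h(X_t)-T\,\psi h\Big].\tag{2}$$

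The asymptotic variances of the two estimators are

$$v_1(y):=v(\mathbb 1_y),\qquad v_2(y):=v(P\mathbb 1_y).$$

By (2), $v_1(y)=\psi(y)^3\operatorname{Var}_yT$. This is positive, because a constant return time would make the chain periodic.

### 2.1 An Example with Discrete Shocks

**Example 2.1.** A machine works for $N-1$ periods and then waits for a replacement, which arrives with probability $q\in(0,1)$ each period. The states are $0,\dots,N-1$. The chain moves from $i$ to $i+1$ when $i<N-1$. From $N-1$ it moves to $0$ with probability $q$, and otherwise stays put.

Take $y=0$. The return time is $T=N-1+G$, where $G$ is geometric with mean $1/q$. Write $\mu:=\mathbb E T$. The bracket in (2) equals $1-T/\mu$ for Monte Carlo and $qG-T/\mu$ for look-ahead. Hence

$$\frac{v_2(0)}{v_1(0)}=(q\mu-1)^2=q^2(N-1)^2.\tag{3}$$

With $N=3$ and $q=3/4$, the ratio is already $9/4$.

The reason is that a delay barely changes the number of replacements in a long simulation. The look-ahead estimator, however, records a further $q$ replacements for each period of waiting.

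### 2.2 Asymptotic Properties

No chain is worse than Example 2.1 with $q$ close to one.

**Theorem 2.1.** *For every $N\ge2$,*

$$\sup_{P\in\mathscr P_N}\ \max_{y\in\mathbb X}\ \frac{v_2(y)}{v_1(y)}=(N-1)^2.$$

The proof also shows that $v_2(y)/v_1(y)\le1+(\mathbb E_yT)^2/\operatorname{Var}_yT$. Large losses therefore require nearly regular returns. Persistence at $y$ prevents them.

**Theorem 2.2.** *Let $P\in\mathscr P_N$ and $\theta:=P(y,y)>0$. If $\theta\ge\sqrt2-1$, then $v_2(y)\le v_1(y)$. If $\theta<\sqrt2-1$, then*

$$\frac{v_2(y)}{v_1(y)}\le\theta^2+\frac{(1-\theta)^2}{\theta}.$$

*In the second case the right side exceeds one, and it is the supremum of the ratio over all $N$ and all $P\in\mathscr P_N$ with $P(y,y)=\theta$.*

Both theorems, and those of the next section, start from a decomposition over pairs of states. Let $m_y(x):=\mathbb E_x\min\{t\ge0:X_t=y\}$. For distinct $a,b\in\mathbb X$, define

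$$c(a,b):=\sum_x\psi(x)P(x,a)P(x,b),$$

$$u_{ab}(y):=\psi(y)\,[m_y(b)-m_y(a)],\qquad w_{ab}:=u_{ab}-\mathbb 1_a+\mathbb 1_b.$$

Thus $u_{ab}(y)$ is the long-run effect on visits to $y$ of starting at $a$ rather than at $b$.

**Lemma 2.1.** *With sums taken over unordered pairs of distinct states,*

$$v_1(y)=\sum_{\{a,b\}}c(a,b)\,u_{ab}(y)^2,\qquad v_2(y)=\sum_{\{a,b\}}c(a,b)\,w_{ab}(y)^2.\tag{4}$$

*Moreover, for all distinct $a$ and $b$,*

$$u_{ab}(a)-u_{ab}(b)\ge1.\tag{5}$$

Inequality (5) follows from the classical fact that a commute takes at least as long as a return.

## 3 Computing Stationary Densities

Let $\sigma_i:=(\sqrt{v_i(y)})_{y\in\mathbb X}$, and let $\|\sigma\|_p:=(\sum_y|\sigma(y)|^p)^{1/p}$ for $0<p<\infty$. Each centered sum above is a martingale with bounded increments plus a bounded remainder. All moments therefore converge in the central limit theorem, and

$$\lim_{n\to\infty}\left(\frac{\mathbb E\|f_n-\psi\|_p^p}{\mathbb E\|\hat\psi_n-\psi\|_p^p}\right)^{1/p}=\frac{\|\sigma_2\|_p}{\|\sigma_1\|_p}.$$

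Define the worst cases by

$$\Lambda_p(N):=\sup_{P\in\mathscr P_N}\frac{\|\sigma_2\|_p}{\|\sigma_1\|_p},\qquad\Lambda_p:=\sup_{N\ge2}\Lambda_p(N).$$

### 3.1 Asymptotic Theory

Two values are already known. Since $f_n=\hat\psi_nP$ and $P$ contracts the $L_1$ norm, $\Lambda_1\le1$. The theorem of Azaïs, Henry and Péchoux gives $\Lambda_2\le1$. Operator interpolation does not extend these bounds, because $P$ need not contract the $L_2$ norm.

**Theorem 3.1.** *The constant $\Lambda_p$ is finite if and only if $p\le2$. More precisely:*

*(a) If $0<p\le2$, then*

$$\max\{1,2^{1/p-1}\}\le\Lambda_p\le(2+\sqrt2)\,2^{1/p-1}.$$

*(b) If $2<p<\infty$, then $\Lambda_p(N)\le N^{1/2-1/p}$ for every $N$, and, for fixed $p$,*

$$\Lambda_p(N)=\big(1-O(N^{-1/2})\big)\,N^{1/2-1/p}.$$

The upper bound in (a) comes from the following result.

**Theorem 3.2.** *For every $P\in\mathscr P_N$ and every $S\subset\mathbb X$, there is a set $S'\supset S$ with $|S'|\le2|S|$ such that*

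$$\sum_{y\notin S'}v_2(y)\le(3+2\sqrt2)\sum_{y\notin S}v_1(y).$$

In words, if the Monte Carlo error is concentrated on $k$ states, then the look-ahead error is concentrated on $2k$ states.

### 3.2 Examples

The next two examples give the lower bounds. In the first, look-ahead spreads the error over twice as many states. In the second, it gathers the errors of many states into one.

**Example 3.1.** Arrange the states $b_1,a_1,\dots,b_L,a_L$ in a circle. Each $b_i$ stays put or advances with equal probability, and each $a_i$ always advances.

An excursion from $a_L$ spends $G_i$ periods at $b_i$, where the $G_i$ are independent with mean $2$ and variance $2$. Its length is $T=L+\sum_iG_i$, with mean $\mu=3L$. For every state $y$, the centering term $\psi(y)T$ in (2) has variance $O(1/L)$.

The visit counts at $b_i$ and $a_i$ are $G_i$ and $1$. The corresponding look-ahead sums are $1+G_i/2$ and $G_i/2$. Hence, uniformly in $i$ as $L\to\infty$,

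$$\mu v_1(b_i)\to2,\qquad\mu v_1(a_i)\to0,\qquad\mu v_2(b_i)\to\tfrac12,\qquad\mu v_2(a_i)\to\tfrac12.$$

It follows that $\|\sigma_2\|_p/\|\sigma_1\|_p\to2^{1/p-1}$ for every $p>0$.

**Example 3.2.** Take main states $0,\dots,L-1$, with $L\ge2$, and $M\ge1$ side states. The chain moves from $i$ to $i+1$ when $i<L-1$. From $L-1$ it moves to $0$ with probability $1-\varepsilon$, and to each side state with probability $\varepsilon/M$. Every side state leads to $0$.

Let $B$ indicate that an excursion from $0$ uses a side state, and let $B_j$ indicate that it uses the $j$-th. Then $T=L+B$ and $\mu=L+\varepsilon$. Up to additive constants, the bracket in (2) is

- $-B/\mu$ for Monte Carlo at a main state;
- $B_j-\varepsilon B/(M\mu)$ for Monte Carlo at the $j$-th side state;
- $(1-1/\mu)B$ for look-ahead at $0$.

As $\varepsilon\to0$, their variances divided by $\varepsilon$ tend to $L^{-2}$, $M^{-1}$ and $(1-1/L)^2$ respectively. Therefore

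$$\Lambda_p(L+M)\ge\frac{1-1/L}{\big(L^{1-p}+M^{1-p/2}\big)^{1/p}}.\tag{6}$$

## 4 Computing Functions of the State

### 4.1 Asymptotic Theory

Let $\tau$ map $\mathbb X$ onto a set $\mathbb Y$ with at least two points, and put $B_y:=\tau^{-1}(y)$. The generalized look-ahead estimator of the stationary density of $\tau(X_t)$ is $n^{-1}\sum_{t\le n}P(X_t,B_y)$. Its competitor is the frequency of visits to $B_y$. The asymptotic standard deviations are

$$\sigma_1^\tau(y):=v(\mathbb 1_{B_y})^{1/2},\qquad\sigma_2^\tau(y):=v(P\mathbb 1_{B_y})^{1/2}.$$

**Theorem 4.1.** *Fix $\tau$ and $0<p<\infty$. Then*

$$\sup_{P\in\mathscr P_N}\frac{\|\sigma_2^\tau\|_p}{\|\sigma_1^\tau\|_p}<\infty$$

*if and only if at most one of the sets $B_y$ has more than one element.*

In particular, the $L_1$ and $L_2$ guarantees both fail for a function that divides four states into two pairs.

### 4.2 Application: Optimal Growth

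For expectations on a continuous state space, the ratio can be infinite in a single standard model. In Example 2.1 of BLS, centered log capital $Y_t$ and log productivity $\zeta_t$ obey

$$Y_{t+1}=\alpha Y_t+\zeta_{t+1},\qquad\zeta_{t+1}=\rho\zeta_t+\epsilon_{t+1}.$$

Here $0<\alpha<1$, $|\rho|<1$, and the $\epsilon_t$ are IID, centered and normal with positive variance. The state is $X_t=(Y_t,\zeta_t)$. Let $h(Y,\zeta):=Y-(Y-\zeta)/\alpha$, so that $h(X_t)=Y_t-Y_{t-1}$ is the growth rate of capital.

The hypotheses of BLS's Theorem 4.1 hold. Indeed, $X_{t+1}=AX_t+b\epsilon_{t+1}$, where $A$ has eigenvalues $\alpha$ and $\rho$, and $\det[b,Ab]=-\alpha\ne0$. The two-step kernel thus has a positive continuous density. If $H=A^\top HA+\kappa I$, then $V(x)=1+x^\top Hx$ satisfies the drift condition, and $h^2\le V$ for large $\kappa$.

However, $Ph(X_t)=h(X_{t+1})-\epsilon_{t+1}$. Consequently,

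$$\sum_{t=1}^nh(X_t)=Y_n-Y_0,\qquad\sum_{t=1}^nPh(X_t)=Y_{n+1}-Y_1-\sum_{t=1}^n\epsilon_{t+1}.$$

The asymptotic variance is zero for Monte Carlo and $\operatorname{Var}(\epsilon_1)$ for look-ahead.

The error in the proof of BLS lies in its final step, which equates the autocovariances of $h$ and $Ph$. That step moves a time-1 conditional expectation outside a product whose other factor is not known at time 1.

## 5 Conclusion

On finite state spaces, one-step look-ahead is within a dimension-free factor of Monte Carlo in $L_p$ exactly when $p\le2$. It can lose a factor approaching $(N-1)^2$ in variance at a single state, and an arbitrarily large factor after states are aggregated.

One constant is not determined here. For $p<2$ with $p\ne1$, Theorem 3.1 locates $\Lambda_p$ only to within a factor of $2+\sqrt2$. In particular, I have not settled whether $\Lambda_p=1$ for $1<p<2$.

## 6 Technical Appendix

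**Proof of Lemma 2.1.** First-step analysis gives $m_y-Pm_y=1-\mathbb 1_y/\psi(y)$. Hence $g:=-\psi(y)m_y$ solves $g-Pg=\mathbb 1_y-\psi(y)$. Applying $P$ shows that $Pg=g-\mathbb 1_y+\psi(y)$ solves the corresponding equation for $P\mathbb 1_y$. For any function $\varphi$,

$$\sum_x\psi(x)\operatorname{Var}_x[\varphi(X_1)]=\sum_{\{a,b\}}c(a,b)\,[\varphi(a)-\varphi(b)]^2.$$

Taking $\varphi=g$ and $\varphi=Pg$ in (1) yields (4).

For (5), note that

$$u_{ab}(a)-u_{ab}(b)=\psi(a)m_a(b)+\psi(b)m_b(a).$$

This is symmetric in $a$ and $b$, so assume $\psi(a)\le\psi(b)$. A trip from $a$ to $b$ and back includes a return to $a$. Therefore $m_b(a)+m_a(b)\ge1/\psi(a)$, and (5) follows. ∎

**Proof of Theorem 2.1.** The lower bound is (3) with $q\uparrow1$. For the upper bound, fix $y$ and start the chain there. Let $T$ be the return time, and write

$$m:=m_y,\quad\mu:=\mathbb ET,\quad\Gamma:=\operatorname{Var}T,\quad r(x):=P(x,y),\quad\nu(x):=\mu\psi(x).$$

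Then $\nu(x)$ is the expected number of visits to $x$ at times $0,\dots,T-1$. Also $\mathbb P\{X_{T-1}=x\}=\nu(x)r(x)$.

*Step 1: a formula for the ratio.* Comparing (1), for $g=-m/\mu$, with $v_1(y)=\Gamma/\mu^3$ gives

$$\Gamma=\sum_x\nu(x)\operatorname{Var}_x[m(X_1)].\tag{7}$$

In (4), only the pairs containing $y$ contribute differently to $v_1(y)$ and $v_2(y)$. Thus

$$v_2(y)-v_1(y)=\sum_{b\ne y}c(y,b)\,[1-2m(b)/\mu].$$

Dividing by $v_1(y)$,

$$\frac{v_2(y)}{v_1(y)}-1=\frac\mu\Gamma\sum_x\nu(x)r(x)\sum_{b\ne y}P(x,b)\,[\mu-2m(b)].\tag{8}$$

Define

$$s:=\min_{b\ne y}m(b)\ge1,\qquad d:=\sum_x\nu(x)r(x)[1-r(x)]=\mathbb E[1-r(X_{T-1})]\le1.$$

Then (8) gives

$$\frac{v_2(y)}{v_1(y)}-1\le\frac{\mu(\mu-2s)\,d}{\Gamma}.\tag{9}$$

This proves the remark following the theorem. Since $(N-1)^2=1+N(N-2)$, it remains to bound the right side of (9) by $N(N-2)$.

*Step 2: the case $\mu\le Ns$.* The function $m$ vanishes at $y$ and is at least $s$ elsewhere. Hence $\operatorname{Var}_x[m(X_1)]\ge s^2r(x)[1-r(x)]$, and (7) gives $\Gamma\ge s^2d$. If $\mu\le2s$, the right side of (9) is nonpositive. Otherwise it is at most $(\mu/s)(\mu/s-2)\le N(N-2)$.

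When $N=2$, we have $\mu\le1+s\le2s$, so this case is complete. Assume from now on that $N\ge3$ and $\mu>Ns$.

*Step 3: a pathwise bound.* Put $D_0:=\mu$ and $D_t:=m(X_t)$ for $1\le t\le T$, so that $D_T=0$. For $t<T$ we have $D_t=1+Pm(X_t)$. The increment $D_{t+1}-D_t$ therefore has conditional mean $-1$, and (7) becomes

$$\Gamma=\mathbb E[Q-\mu],\qquad Q:=\sum_{t=0}^{T-1}(D_{t+1}-D_t)^2.$$

Let $\ell:=D_{T-1}$, and note that $\ell\ge s$. The claim of this step is that

$$Q\ge\mu^2/N\ \text{ if }\ell=s,\qquad Q\ge\mu^2/(N-1)\ \text{ if }\ell>s.\tag{10}$$

If $\ell\ge\mu$, the last increment alone gives $Q\ge\mu^2$. Suppose $\ell<\mu$. Over $0\le t\le T-1$, the running minimum of $\max\{D_t,\ell\}$ falls from $\mu$ to $\ell$. Each fall is at most the simultaneous value of $|D_t-D_{t-1}|$, and ends at a new point of the set $\{m(b):m(b)\ge\ell\}$.

This set has at most $N-1$ points, since $m(y)=0$. It has at most $N-2$ points if $\ell>s$, since a minimizing state is then excluded too. Now add the last increment, whose size is $\ell$. We obtain at most $N$ absolute increments in the first case, and at most $N-1$ in the second, with sum at least $\mu$. The Cauchy–Schwarz inequality gives (10).

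*Step 4: comparison with $d$.* Put $\lambda:=\mu(\mu-2s)/[N(N-2)]$. It suffices to prove that

$$Q-\mu\ge\lambda\,[1-r(X_{T-1})].\tag{11}$$

Indeed, taking expectations then gives $\Gamma\ge\lambda d$, and (9) finishes the proof.

Suppose first that $\ell=s$. Then $x:=X_{T-1}$ differs from $y$ and satisfies $s=1+Pm(x)\ge1+s[1-r(x)]$. Hence $1-r(x)\le(s-1)/s$. By (10), inequality (11) follows from

$$s(N-2)(\mu-N)\ge(s-1)(\mu-2s).$$

At $\mu=Ns$, the left side is $N$ times the right side, which is nonnegative. The left side also has the larger slope in $\mu$. So the inequality holds for $\mu\ge Ns$.

Suppose next that $\ell>s$. Using (10), $1-r\le1$ and $s\ge1$, inequality (11) follows from

$$N(N-2)(\mu-N+1)\ge(N-1)(\mu-2).$$

This holds at $\mu=N$. It persists for larger $\mu$, because $N(N-2)\ge N-1$ when $N\ge3$. ∎

**Proof of Theorem 2.2.** Keep the preceding notation. If $\mu\le2$, every term in (8) is nonpositive, so assume $\mu>2$.

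We have $\nu(y)=1$ and $Pm(y)=\mu-1$. The row $x=y$ therefore contributes $\theta[(1-\theta)\mu-2(\mu-1)]$ to the double sum in (8). Since $\sum_{x\ne y}\nu(x)r(x)=1-\theta$, the other rows contribute at most $(1-\theta)(\mu-2)$. With $\kappa:=1-2\theta-\theta^2$, these two amounts add to $\kappa(\mu-2)-2\theta^2$. Thus

$$\frac{v_2(y)}{v_1(y)}-1\le\frac{\kappa\,\mu(\mu-2)}{\Gamma}.$$

If $\theta\ge\sqrt2-1$, then $\kappa\le0$ and the first claim follows. Otherwise, (7) and the Cauchy–Schwarz inequality give

$$\Gamma\ge\operatorname{Var}_y[m(X_1)]\ge\frac{(\mu-1)^2}{1-\theta}-(\mu-1)^2=\frac{\theta(\mu-1)^2}{1-\theta}.$$

Since $\mu(\mu-2)\le(\mu-1)^2$, the ratio is at most

$$1+\frac{\kappa(1-\theta)}{\theta}=\theta^2+\frac{(1-\theta)^2}{\theta}.$$

For sharpness, modify Example 2.1 so that state $0$ stays put with probability $\theta$. Then $T=1+B(N-2+G)$, where $B$ is Bernoulli with mean $1-\theta$ and independent of $G$. The look-ahead sum over an excursion is $\theta+BqG$.

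As $N\to\infty$ with $q$ fixed, $T/\mu\to B/(1-\theta)$ in mean square. The two variances in (2) therefore tend to

$$\frac{\theta}{1-\theta}\qquad\text{and}\qquad\operatorname{Var}\Big[B\Big(qG-\frac1{1-\theta}\Big)\Big]=(1-\theta)(1-q)+\frac{\theta^3}{1-\theta}.$$

The ratio of the second to the first tends to the stated bound as $q\downarrow0$. ∎

**Proof of Theorem 3.2.** Let $U:=\mathbb X\setminus S$ and $K:=3+2\sqrt2$. For $b\in S$, call $a\in U$ *exceptional for $b$* if

$$u_{ab}(a)-u_{ab}(y)<\tfrac12\qquad\text{for all }y\in U\setminus\{a\}.$$

At most one state is exceptional for a given $b$. Indeed, suppose that $a\ne a'$ both were. The identity $u_{aa'}=u_{ab}-u_{a'b}$ would give

$$u_{aa'}(a)-u_{aa'}(a')=[u_{ab}(a)-u_{ab}(a')]+[u_{a'b}(a')-u_{a'b}(a)]<1,$$

contradicting (5).

Let $S'$ consist of $S$ and all states that are exceptional for some $b\in S$. Then $|S'|\le2|S|$. By (4), it suffices to show that every pair $\{a,b\}$ satisfies

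$$\sum_{y\notin S'}w_{ab}(y)^2\le K\sum_{y\in U}u_{ab}(y)^2.\tag{12}$$

If both $a$ and $b$ lie in $S'$, then $w_{ab}=u_{ab}$ outside $S'$, and (12) is clear. If both lie in $U$, then (5) gives

$$\sum_{y\in U}w_{ab}(y)^2-\sum_{y\in U}u_{ab}(y)^2=2\,[1-u_{ab}(a)+u_{ab}(b)]\le0.\tag{13}$$

Up to exchanging $a$ and $b$, the remaining case is $b\in S$ and $a\notin S'$. Put $z:=1-2u_{ab}(a)$. Then

$$\sum_{y\in U}w_{ab}(y)^2=\sum_{y\in U}u_{ab}(y)^2+z,$$

so we may assume $z>0$. Since $a$ is not exceptional for $b$, some $y'\in U\setminus\{a\}$ has $u_{ab}(y')\le u_{ab}(a)-\frac12=-z/2$. The coordinates $a$ and $y'$ alone give

$$\sum_{y\in U}u_{ab}(y)^2\ge\frac{(1-z)^2+z^2}{4}\ge\frac{\sqrt2-1}{2}\,z,$$

where the last step uses $1+2z^2\ge2\sqrt2\,z$. Hence $z\le(2+2\sqrt2)\sum_{y\in U}u_{ab}(y)^2$, which proves (12). ∎

**Proof of Theorem 3.1.** Taking $U=\mathbb X$ in (13) and using (4) recovers the inequality $\|\sigma_2\|_2\le\|\sigma_1\|_2$ of Azaïs, Henry and Péchoux. This gives the upper bound for $p=2$.

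(a) Let $0<p<2$. For $t>0$, apply Theorem 3.2 to $S:=\{y:Kv_1(y)>2t\}$. This gives

$$\sum_y\min\{v_2(y),t\}\le2t|S|+K\sum_{y\notin S}v_1(y)=2\sum_y\min\{Kv_1(y)/2,\,t\}.$$

For $\beta:=p/2\in(0,1)$ and $x\ge0$,

$$x^\beta=\beta(1-\beta)\int_0^\infty\min\{x,t\}\,t^{\beta-2}\,dt.$$

Integrating the previous inequality yields $\|\sigma_2\|_p^p\le2(K/2)^{p/2}\|\sigma_1\|_p^p$. Since $\sqrt K=1+\sqrt2$, this is the upper bound.

Example 3.1 gives $\Lambda_p\ge2^{1/p-1}$. In Example 2.1 with $N=2$, the errors at the two states are negatives of each other, so (3) gives $\sigma_2=q\sigma_1$. Letting $q\uparrow1$ shows that $\Lambda_p\ge1$. Both lower bounds also hold for $p=2$.

(b) For $p>2$, Hölder's inequality gives

$$\|\sigma_2\|_p\le\|\sigma_2\|_2\le\|\sigma_1\|_2\le N^{1/2-1/p}\|\sigma_1\|_p.$$

For the lower bound, take $L=\lceil\sqrt N\rceil$ and $M=N-L$ in (6). Then

$$L^{1-p}\le N^{-1/2}N^{1-p/2},\qquad M^{1-p/2}=\big(1+O(N^{-1/2})\big)N^{1-p/2},$$

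and the claim follows. ∎

**Proof of Theorem 4.1.** First, the denominators are positive. Suppose that $v(\mathbb 1_B)=0$ for a nonempty proper subset $B$. By (2), $k\psi(B)$ is an integer for every possible return time $k$ to a fixed state. These times have greatest common divisor one, so $\psi(B)$ is an integer, which is impossible.

Suppose that at most one $B_y$ has several elements. At each singleton, Theorem 2.1 gives $\sigma_2^\tau(y)\le(N-1)\sigma_1^\tau(y)$. The indicator of the remaining set, if there is one, equals one minus the sum of the other indicators. Since $\sqrt{v(\cdot)}$ is a seminorm that vanishes on constants, every coordinate of $\sigma_2^\tau$ is at most $N(N-1)\max_y\sigma_1^\tau(y)$. The supremum is therefore finite.

Conversely, suppose that $a_0,a_1\in B_y$ and $b_0,b_1\in B_{y'}$ are four distinct states, with $y\ne y'$. Define an irreducible chain $P_0$ that runs in rounds of length $N-2$. Each round begins with the route $(a_0,b_0)$ or the route $(b_1,a_1)$, chosen by a fair coin. It then visits the other $N-4$ states, if any, in a fixed order.

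The number of visits to each of the sets $\tau^{-1}(\cdot)$ is the same in every round. Hence $\sigma_1^\tau=0$ under $P_0$. On the other hand, $P_0(a_0,B_y)=0$ and $P_0(b_1,B_y)=1$, while the rows of $P_0$ at $b_0$ and $a_1$ coincide. The sum of $P_0(X_t,B_y)$ over a round is therefore a constant plus the indicator of the second route. This gives

$$\sigma_2^\tau(y)^2=\frac1{4(N-2)}>0.$$

Finally, let $P_\varepsilon:=(1-\varepsilon)P_0+\varepsilon I\in\mathscr P_N$. In (1) one may take $g=(I-P+\mathbf 1\psi)^{-1}(h-\psi h)$, which is continuous in $(P,h)$ over irreducible $P$. Thus, as $\varepsilon\downarrow0$, we have $\|\sigma_1^\tau\|_p\to0$ while $\|\sigma_2^\tau\|_p$ stays bounded away from zero. ∎

## References

[1] Aldous, D. and L. Shepp, 1987, "The least variable phase type distribution is Erlang," *Stochastic Models*, 3, 467–473.

[2] Azaïs, R., B. Henry and H. Péchoux, 2026, "Mean squared error reduction of (plug-in) look-ahead estimators for Markov chains," arXiv:2610.04069.

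[3] Braun, R. A., H. Li and J. Stachurski, 2009, "Computing densities and expectations in stochastic recursive economies: Generalized look-ahead techniques," CIRJE Discussion Paper F-620.

[4] Geyer, C. J., 1995, "Conditioning in Markov chain Monte Carlo," *Journal of Computational and Graphical Statistics*, 4, 148–154.

[5] Glasserman, P., 1993, "Filtered Monte Carlo," *Mathematics of Operations Research*, 18, 610–634.

[6] Henderson, S. G. and P. W. Glynn, 2001, "Computing densities for Markov chains via simulation," *Mathematics of Operations Research*, 26, 375–400.

[7] Lieberman, G. J. and S. M. Ross, 1991, "On the variance of the hazard estimator in simulation," *Probability in the Engineering and Informational Sciences*, 5.

[8] Liu, J. S., W. H. Wong and A. Kong, 1994, "Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes," *Biometrika*, 81, 27–40.

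[9] McKeague, I. W. and W. Wefelmeyer, 2000, "Markov chain Monte Carlo and Rao-Blackwellization," *Journal of Statistical Planning and Inference*, 85, 171–182.

[10] Meyn, S. P. and R. L. Tweedie, 1993, *Markov Chains and Stochastic Stability*, Springer-Verlag, London.

[11] Ross, S. M., 1990, "Variance reduction in simulation via random hazards," *Probability in the Engineering and Informational Sciences*, 4.

[12] Stachurski, J. and V. Martin, 2008, "Computing the distributions of economic models via simulation," *Econometrica*, 76, 443–450.
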